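# Is the Stalest Node Next to a Jammer? Maximum Principles for the Age of Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that track a changing file by Poisson gossip over a connected regular network with equal link rates, in which jammers permanently cut some links. We call a node *exposed* if one of its own links is cut. On a ring, the largest version age is known to occur at an exposed node, and we ask whether this is a general law. We prove that it holds exactly in every component that is a tree, where each tail probability of the age is strictly subharmonic at the unexposed nodes. It holds asymptotically in large convex components of a grid of any fixed dimension, where the age is within a factor $1+o(1)$ of a convex function of position. It fails by a constant factor in the planar grid, even in a component without holes. However, on every vertex-transitive network, and for any number of jammers, no node is more than twice as stale as the stalest exposed node of its component. The constant $2$ is optimal over this class.

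## I. Introduction

We study where a jamming attack leaves a gossip network most out of date. A source updates each of $n$ nodes with rate $\frac{\lambda}{n}$, each node updates each of its $d$ neighbors with rate $\frac{\lambda}{d}$, and jammers cut links, which may split the network into *islands*. Kaswan and Ulukus [1] show that on a ring, where the islands are lines, the version age grows from the center of each line to its ends. Hence, the worst age in a jammed ring can be found by inspecting only the endpoints of the cut links. We take up three questions: For which islands does the stalest node touch a jammer? Can jammers make a node whose links all work staler than every node they touch? If so, by how much?

The version age of gossip is introduced in [3], which gives a recursion for the ages of sets of nodes. Most later work concerns the scaling of age with $n$; see the survey [4]. For example, [5] treats rings and clustered networks, [6] treats the planar grid, and [7] treats rings with non-Poisson updates. Reference [8] identifies the age with a first-passage time, and determines it at each node up to factors that depend on the maximum degree. With jammers, [1] finds the scaling of the average age of the ring, and [2] extends the study to fully connected networks.

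Order-wise estimates cannot decide which of two comparable nodes is staler. To our knowledge, the only earlier result that locates the stalest node of a jammed network is [1, Thm. 1], restated in [2]. Its reflection argument uses the fact that the connected subsets of a line are intervals.

Our questions resemble the *hot spots* problem, which asks whether the first nonconstant Neumann eigenfunction of a domain peaks on the boundary. This can fail in domains with holes [9] and in high-dimensional convex domains [10], while a recent preprint [11] proves it for smooth simply connected planar domains. Reference [12] measures the failure by the ratio of the overall maximum to the boundary maximum, and [13] finds the largest possible ratio. We borrow this way of posing the problem, but use none of these results.

In this paper, we answer the three questions as follows. For tree islands in any regular network, we prove an exact mean value inequality for the whole age distribution (Theorem 1). Even on a line, this strengthens the monotonicity in [1] to strict convexity of every tail probability. For large convex islands in grids, we show that the age profile is asymptotically convex (Theorem 2). We then construct a planar island without holes whose center is staler than all exposed nodes (Theorem 3). Finally, we show that the supremum of the hot spots ratio over all jammed vertex-transitive networks is exactly $2$ (Theorems 4 and 5).

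## II. System Model and Preliminaries

Let $G$ be a connected $d$-regular graph on $n$ nodes, with $d\ge2$. New versions appear at the source with rate $\lambda_s$. The source sends its version to each node with rate $\frac\lambda n$, and each node sends its version to each neighbor with rate $\frac\lambda d$. These are independent Poisson processes, and a receiver keeps the newer version.

The jammers cut a fixed nonempty set of links in both directions, and the rates of the other links do not change. An *island* is a connected component of what remains. A node is *exposed* if it is incident to a cut link, and *sheltered* otherwise. The set $\partial I$ of exposed nodes of an island $I$ is nonempty, since $G$ is connected.

Let $X_x$ be the number of versions by which node $x$ lags the source in steady state. We write $\Delta_x=\mathbb E[X_x]$ and $\Delta_S=\mathbb E[\min_{x\in S}X_x]$. A superscript $0$ refers to the network without jammers. We measure time in units of $\frac d\lambda$, so that links have rate $1$, the source updates each node with rate $\mu=\frac dn$, and versions appear with rate $\sigma=\frac{d\lambda_s}{\lambda}$. If $e_y(S)$ is the number of working links between $y$ and $S$, then [3, Thm. 1] states that
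$$\Delta_S=\frac{\sigma+\sum_{y\notin S}e_y(S)\,\Delta_{S\cup\{y\}}}{\mu|S|+\sum_{y\notin S}e_y(S)}.\tag{1}$$

Next, give each link an exponential weight of rate $1$, and each node $z$ an exponential weight $\xi_z$ of rate $\mu$, all independent. Let $D(x,z)$ be the least total link weight of a working path from $x$ to $z$, and let
$$T_x=\min_z\,[\xi_z+D(x,z)].\tag{2}$$
By [8, Thm. 2], the time since the packet at $x$ left the source is distributed as $T_x$ in steady state. (In [8], the two directions of a link have independent weights. This gives the same law, since a shortest path search from $x$ uses each link in at most one direction.) Thus, $X_x$ has the law of a Poisson variable with random mean $\sigma T_x$, and $\Delta_x=\sigma\mathbb E[T_x]$.

We use two elementary bounds. First, for any set $U$ of nodes, taking $z$ in (2) to be the node of $U$ with the smallest $\xi_z$ gives
$$\mathbb E[T_x]\le\frac1{\mu|U|}+\max_{z\in U}\mathbb E[D(x,z)],\tag{3}$$
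and $\mathbb E[D(x,z)]$ is at most the hop distance over working links. Second, a fixed path with $k$ distinct links satisfies
$$\mathbb P(\text{its weight is at most }t)\le\frac{t^k}{k!}.\tag{4}$$

## III. Version Age in a Tree Island

Suppose that the working links of an island $I$ form a tree. Theorem 1 below shows that a sheltered node is fresher than the average of its neighbors. Intuitively, a step from a sheltered node approaches one of its $d$ branches and retreats from all the others. To turn this into a proof, we compare the hazard rates of the information entering and leaving a node.

For a working link $xy$ of $I$, let $Y_{yx}$ be the value of $T_y$ when this link is removed, and let $\tau_{xy}$ be the weight of the link. Define
$$f_{yx}(t)=\mathbb P(Y_{yx}>t),\qquad \tilde f_{yx}(t)=\mathbb P(Y_{yx}+\tau_{xy}>t),\qquad a_{yx}=\frac{f_{yx}}{\tilde f_{yx}}.$$
For a cut link, set $f_{yx}=\tilde f_{yx}=a_{yx}=1$. All these functions are positive and smooth, and equal $1$ at $t=0$. Let $b=d-1$, and let $\bar a_{yx}$ be the average of $a_{zy}$ over the $b$ neighbors $z\ne x$ of $y$ in $G$.

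**Lemma 1.** *For every working link $xy$ of a tree island, $a_{yx}(t)<\bar a_{yx}(t)$ for all $t>0$.*

**Proof:** Distinct branches of a tree are independent, and $\tau_{xy}$ is exponential. Hence,
$$f_{yx}(t)=e^{-\mu t}\prod_{z\sim y,\ z\ne x}\tilde f_{zy}(t),\qquad \tilde f_{yx}'=f_{yx}-\tilde f_{yx}.$$
The second relation says that $(\log\tilde f_{yx})'=a_{yx}-1$, which also holds for cut links. Write $a=a_{yx}$, $\bar a=\bar a_{yx}$ and $\kappa=\mu+b-1$. Then $(\log a)'=-\mu+b(\bar a-1)-(a-1)$, that is,
$$a'=a\,(b\bar a-a-\kappa).\tag{5}$$

Let $F(v)=(b-1)v^2-\kappa v$, which is convex. We prove that
$$a<\bar a\quad\text{and}\quad a'>F(a)\qquad\text{for }t>0,\tag{6}$$
by induction on the number of nodes on the $y$ side of the link.

Every neighbor $z\neq x$ of $y$ satisfies $a_{zy}'>F(a_{zy})$ for $t>0$. If $zy$ is working, this is the induction hypothesis. If $zy$ is cut, it reads $0>F(1)=-\mu$, which also covers the base case. Averaging over $z$ and using convexity gives $\bar a'>F(\bar a)$. Together with (5), this yields
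$$(\bar a-a)'>F(\bar a)-a(b\bar a-a-\kappa)=(\bar a-a)\,\phi,$$
where $\phi=(b-1)\bar a-a-\kappa$. Thus, $(\bar a-a)\exp(-\int_0^t\phi)$ starts at zero and is strictly increasing, so $a<\bar a$ for $t>0$. Substituting this in (5) gives $a'>F(a)$, which completes (6). $\blacksquare$

**Theorem 1.** *Let $x$ be a sheltered node of a tree island. For every integer $k\ge0$,*
$$\mathbb P(X_x>k)<\frac1d\sum_{y\sim x}\mathbb P(X_y>k).\tag{7}$$
*In particular, $\Delta_x<\frac1d\sum_{y\sim x}\Delta_y$, and every stalest node of the island is exposed.*

**Proof:** Fix $t>0$ and a neighbor $y$ of $x$. Splitting the tree at the link $xy$ gives
$$\mathbb P(T_x>t)=f_{xy}\tilde f_{yx},\qquad \mathbb P(T_y>t)=f_{yx}\tilde f_{xy}.$$
Let $p_y=a_{yx}/\sum_{z\sim x}a_{zx}$. By Lemma 1,
$$\frac{\mathbb P(T_y>t)}{\mathbb P(T_x>t)}=\frac{a_{yx}}{a_{xy}}>\frac{a_{yx}}{\bar a_{xy}}=\frac{(d-1)\,p_y}{1-p_y}.$$
The last expression is convex in $p_y$ and equals $1$ at $p_y=\frac1d$, which is the average of the $p_y$. Jensen's inequality therefore gives
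$$\mathbb P(T_x>t)<\frac1d\sum_{y\sim x}\mathbb P(T_y>t).$$
Integrating against the density of the $(k+1)$th arrival of a rate $\sigma$ Poisson process gives (7). Summing over $k$ gives the inequality for the means, so every sheltered node has a strictly staler neighbor. $\blacksquare$

For $d=2$, we obtain $\Delta_{i-1}-2\Delta_i+\Delta_{i+1}>0$ along a line. Since the profile of a line is symmetric, this implies [1, Thm. 1]. By (7), the mean value inequality also holds for the expectation of any nondecreasing penalty of the age.

## IV. Version Age in a Convex Island

Here, $G$ is the wrap-around grid of a fixed dimension $m\ge2$ and side $n^{1/m}$, so that $d=2m$. Fix a compact convex set $K\subset\mathbb R^m$ with $0$ in its interior, and let $L\to\infty$ with $L=o(n^{1/m})$. The *convex island* $I$ consists of the nodes $z$ whose cube $z+[-\frac12,\frac12]^m$ meets $LK$. The jammers cut exactly the links that leave $I$.

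Let $D^\infty$ denote the passage time in all of $\mathbb Z^m$. The shape theorem [14], [15] provides a norm $\|\cdot\|$ such that
$$\frac{D^\infty(0,z)}{\|z\|}\to1\quad\text{as }\|z\|\to\infty,\tag{8}$$
almost surely and in $L^1$. For $B\subseteq\mathbb R^m$ of positive volume, define
$$V_B(x,t)=\mu\int_B(t-\|x-y\|)_+\,dy,\qquad A_B(x)=\int_0^\infty e^{-V_B(x,t)}\,dt.$$
Then $A_B(x)$ is the mean of $\min(s+\|x-y\|)$ over the points $(y,s)$ of a Poisson process of intensity $\mu$ on $B\times[0,\infty)$. This is the mean covering time of $x$ in the Johnson–Mehl growth model [16]. In particular, $A_B$ is $1$-Lipschitz in $\|\cdot\|$, and it decreases as $B$ grows. With $\rho=\mu^{-1/(m+1)}$, we have $V_{\mathbb R^m}(x,t)=\omega\,(t/\rho)^{m+1}$ for a constant $\omega$, so that $A_B=\Omega(\rho)$.

**Lemma 2.** *Let $B$ be compact and convex with nonempty interior. (a) $A_B$ is convex on $\mathbb R^m$. (b) If $B$ contains the Euclidean ball of radius $\epsilon\rho$ about $x$, then $A_B(x)\le\max_BA_B-c_\epsilon\rho$, where $c_\epsilon>0$ depends only on $\epsilon$ and $m$.*

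**Proof:** For $c>0$, let $t_c(x)$ be the least $t$ with $V_B(x,t)\ge c$. Then
$$A_B(x)=\int_0^\infty e^{-c}\,t_c(x)\,dc.\tag{9}$$
The quantity $V_B(x,t)/\mu$ is the volume of
$$C(x,t)=\{(y,s)\in B\times[0,\infty):s+\|x-y\|\le t\}.$$
Since $B$ and the norm are convex, for $\theta\in[0,1]$,
$$\theta\, C(x,t)+(1-\theta)\,C(x',t')\subseteq C\big(\theta x+(1-\theta)x',\ \theta t+(1-\theta)t'\big).$$
By the Brunn–Minkowski inequality [17], if two convex bodies have volume at least $c/\mu$, so does each convex combination of them. Hence $t_c$ is convex, and (a) follows from (9).

For (b), let $t_c^*=\rho\,(c/\omega)^{1/(m+1)}$ be the value of $t_c$ for $B=\mathbb R^m$. There is $c_0>0$, depending only on $\epsilon$ and $m$, such that $t_c(x)=t_c^*$ for $c\le c_0$. Let $y$ be a boundary point of $B$ nearest to $x$ in Euclidean distance, so that $y'=2x-y\in B$. We have $t_c(y')\ge t_c^*$. Since $B$ lies on one side of a hyperplane through $y$, we also have $t_c(y)\ge t_{2c}^*$. Using these bounds for $c\le c_0$, and convexity for $c>c_0$, gives
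$$\frac{A_B(y)+A_B(y')}2-A_B(x)\ge\frac12\int_0^{c_0}e^{-c}\,(t^*_{2c}-t_c^*)\,dc=c_\epsilon\rho.\qquad\blacksquare$$

**Theorem 2.** *In a convex island, uniformly over $x\in I$,*
$$\Delta_x=(1+o(1))\,\sigma A_{LK}(x),\tag{10}$$
*where $A_{LK}$ is convex. Consequently, $\max_{x\in I}\Delta_x=(1+o(1))\max_{u\in\partial I}\Delta_u$. If $L=\Omega(n^{1/(m+1)})$, then every stalest node of $I$ is within distance $o(n^{1/(m+1)})$ of an exposed node.*

**Proof:** Let $\hat T_x=\min_{z\in I}[\xi_z+\|x-z\|]$. We first evaluate $\mathbb E[\hat T_x]$, and then compare it with $\mathbb E[T_x]$ from both sides.

Let $U$ be the union of the cubes of the nodes of $I$. The first Poisson arrival in each cube is exponential with rate $\mu$, so $\mathbb E[\hat T_x]=A_U(x)+O(1)$. Choose $c_1$ with $[-1,1]^m\subseteq c_1K$. Then $LK\subseteq U\subseteq\gamma LK$, where $\gamma=1+c_1/L$. By a change of variables,
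$$V_{\gamma LK}(x,t)=\gamma^{m+1}V_{LK}(x/\gamma,t/\gamma)\le V_{LK}(x/\gamma,\gamma^mt).$$
Therefore, $\gamma^{-m}A_{LK}(x/\gamma)\le A_U(x)\le A_{LK}(x)$. Since $\|x-x/\gamma\|=O(1)$ and $A_{LK}=\Omega(\rho)$ tends to infinity,
$$\mathbb E[\hat T_x]=(1+o(1))\,A_{LK}(x).\tag{11}$$

For the lower bound, fix $\epsilon\in(0,1)$ and view $I$ as a subgraph of $\mathbb Z^m$, so that $D\ge D^\infty$. By (8), the variable
$$Z_x=\sup_{z}\,[(1-\epsilon)\|x-z\|-D^\infty(x,z)]$$
is almost surely finite. Its law does not depend on $x$ or $n$, and it is independent of $\hat T_x$. Choose $C$ with $\mathbb P(Z_x\le C)\ge1-\epsilon$. Since $T_x\ge(1-\epsilon)\hat T_x-Z_x$ and $T_x\ge0$,
$$\mathbb E[T_x]\ge(1-\epsilon)^2\,\mathbb E[\hat T_x]-C.\tag{12}$$

For the upper bound, let $c_2$ be the diameter of a unit cube in $\|\cdot\|$. By (8), there is $R$ such that $\mathbb E[D^\infty(0,v)]\le(1+\frac\epsilon2)R$ for all lattice vectors with $\|v\|\le R+c_2$. There are finitely many such $v$. Hence, there is $R'$ such that these means are at most $(1+\epsilon)R$ when paths are confined to $[-R',R']^m$.

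Given $x,z\in I$, multiply both by $\frac{L-c_1(R'+1)}{L+c_1}$ to obtain $x',z'$. This moves them by $O(1)$, and every point $p$ of the segment $x'z'$ satisfies $p+[-R'-1,R'+1]^m\subseteq LK$. Divide the segment into at most $\|x-z\|/R+1$ pieces of length at most $R$, and round their endpoints to the lattice. Each piece can then be crossed inside $I$ in mean time at most $(1+\epsilon)R$.

Further, the cube of $x$ contains a point of $LK$, and the segment from that point to $x'$ lies in $LK$. The cubes that meet this segment connect $x$ to the rounding of $x'$ in $O(1)$ hops inside $I$. The same holds for $z$. Thus, $I$ is connected, and
$$\mathbb E[D(x,z)]\le(1+\epsilon)\|x-z\|+C',$$
with $C'$ independent of $n$, $x$ and $z$. The minimizer in $\hat T_x$ is independent of the link weights, so using it in (2) gives
$$\mathbb E[T_x]\le(1+\epsilon)\,\mathbb E[\hat T_x]+C'.\tag{13}$$
As $\epsilon$ is arbitrary, (11)–(13) prove (10).

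By Lemma 2(a), $A_{LK}$ attains its maximum over $LK$ on the boundary. Every boundary point is within $O(1)$ of a node of $\partial I$, and every node of $I$ is within $O(1)$ of $LK$. This gives the second claim.

Finally, let $L=\Omega(\rho)$. Shrinking $LK$ towards any of its points gives a subset of diameter $O(\rho)$ and volume $\Omega(\rho^m)$ that contains this point. Hence $A_{LK}=O(\rho)$ on $LK$, and the error in (10) is $o(\sigma\rho)$. The last claim now follows from Lemma 2(b). $\blacksquare$

When $K$ is a polytope, convexity places the maximum of $A_{LK}$ at a vertex. Thus, up to a factor $1+o(1)$, the worst age of the island is found at one of its corners, as on a line.

## V. Jammer Positioning for a Sheltered Maximum

We now show that convexity in Theorem 2 cannot be replaced by the absence of holes. The jammers wall off a square and leave many doors in the wall. Behind each door, they shape a tree in which almost all nodes have nearly the same depth, in the manner of a clock distribution tree. All doors then have nearly the same age at the same time, and the center must wait for packets to travel inward.

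**Theorem 3.** *There is a constant $c>0$ such that, in every sufficiently large planar wrap-around grid, $O(n^{2/3})$ jammers can cut off an island with the following properties. It is an intact square with trees attached to its sides, and its center $o$ satisfies $\Delta_o\ge(1+c)\Delta_u$ for every exposed node $u$ of the network.*

**Proof:** Let $M=200$, and let $g\ge500$ be an integer constant to be fixed below. Set
$$w=\lfloor(\mu g^6)^{-1/3}\rfloor,\qquad r=gw,\qquad s=g^3w,\qquad H=21Ms.$$
All four are $\Theta(n^{1/3})$, so the construction fits in the grid. Also, $\mu w^3\to g^{-6}$.

*The island.* Let $Q=[-r,r]^2\cap\mathbb Z^2$, with center $o$. Choose *doors* $(r,y_j)$ with $-r<y_1<\dots<y_M<r$, so that each node of the right side is within $2r/M$ hops of a door. From door $j$, a horizontal *corridor* runs to $(x_j,y_j)$, where $x_j=(20M-2j)s$. This node is the lower left corner of a *box* of $s\times s$ nodes, which we divide into $g^6$ cells of size $w\times w$. We build a spanning tree of the box in three steps.

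1. Join the left columns and bottom rows of all cells to the corner of the box by a shortest path tree on these nodes. Its depth is at most $2s$.
2. In each cell, extend this tree by a path that winds through the rest of the cell row by row from the bottom. Stop when its tip is exactly $H$ hops from the door. This uses $O(1)$ rows.
3. Attach the remaining nodes of the cell to the tip by a tree of depth at most $2w$. Call them *reservoir* nodes.

For large $n$, each box has at least $s^2/2$ reservoir nodes, and all its nodes are within $4Ms$ hops of its corner. Repeat the construction on the other three sides by rotation. The resulting $4M$ trees are disjoint, and they have $O(w)$ non-reservoir nodes in total. Let $I$ be the union of $Q$ and the trees. The jammers cut every link that touches $I$, except the links of $Q$ and of the trees. This takes $O(s^2)=O(n^{2/3})$ jammers.

*A likely event.* Let $\mathcal E$ be the event that the following all hold.

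- (a) Each path in a tree, or along a side of $Q$, has weight within $w$ of its number of links.
- (b) Each path of $r$ links from $o$ has weight at least $r/20$.
- (c) Each non-reservoir node $z$ of $I$ has $\xi_z>2H$.
- (d) Each box has a reservoir node $z$ with $\xi_z\le r/M$.

Condition (a) concerns $O(w^4)$ paths with $O(w)$ links each, so it fails with probability $o(1)$ by a Chernoff bound. By (4), condition (b) fails with probability at most $4^r(r/20)^r/r!\le(e/5)^r$. The failure probabilities of (c) and (d) are at most
$$2H\mu\,[(2r+1)^2+O(w)]\to\frac{168M}g,\qquad 4Me^{-\mu s^2r/(2M)}\to4Me^{-g/(2M)},$$
respectively. Fix $g$ so that $p=\mathbb P(\mathcal E^c)\le10^{-6}$ for all large $n$.

*Exposed nodes inside $I$.* A path from $o$ to a reservoir node takes at least $r$ links to reach a door, and at least $H$ more in a tree. Hence, on $\mathcal E$,
$$T_o\ge H+\frac r{20}-w.\tag{14}$$
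An exposed node $u\in I$ lies on a side of $Q$, in a corridor, or in a box. On $\mathcal E$, conditions (a) and (d) give
$$T_u\le\begin{cases}H+4w+3r/M,&u\text{ on a side of }Q,\\ H-k+3w+r/M,&u\text{ in a corridor, }k\text{ hops from its door},\\ 8Ms+w+r/M,&u\text{ in a box}.\end{cases}$$
In these three cases, $T_o-T_u$ is at least $\frac r{40}$, $\frac r{40}+k$ and $\frac H2$, while the hop distance $|u|$ from $o$ is at most $2r$, $2r+k$ and $2H$. Thus, $T_o-T_u\ge|u|/80$ on $\mathcal E$.

Off $\mathcal E$, we use $T_o-T_u\ge-D(o,u)$ and $\mathbb E[D(o,u)^2]\le2|u|^2$. The Cauchy–Schwarz inequality and $|u|\ge r$ give
$$\mathbb E[T_o]-\mathbb E[T_u]\ge|u|\left(\frac{1-p}{80}-\sqrt{2p}\right)\ge\frac r{100}.$$
By (3), $\mathbb E[T_o]\le\frac2{\mu s^2}+2H\le3H$. Therefore, $\Delta_o/\Delta_u\ge1+\frac r{300H}$, and $r/H$ is a positive constant.

*Exposed nodes outside $I$.* Let $u=(x,y)$ be such a node. By rotation, assume that $x\ge|y|$, so that $x>r$ and $|y|<2s$. If $x<2s$, first move right to column $2s$, which does not meet $I$.

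If the current column now contains nodes of $I$ both above and below, then $y_j<y<y_{j+1}$ for some $j$, and the column lies to the left of $x_{j+1}+s$. In that case, move right to column $x_{j+1}+s$. The way is free, and this column lies between boxes $j+1$ and $j$, so it has no node of $I$ above row $y$.

In either case, we can next move vertically to height $2s$ or $-2s$ without meeting $I$. The whole route has at most $(20M+4)s$ hops. It ends at a corner of an $s\times s$ square that extends away from both axes and misses $I$. Applying (3) to this square gives
$$\mathbb E[T_u]\le(20M+6)s+\frac1{\mu s^2}\le(20M+7)s.$$
By (14), $\mathbb E[T_o]\ge(1-p)\,21Ms$. Hence $\Delta_o/\Delta_u\ge1.04$, which completes the proof. $\blacksquare$

## VI. Bounds on Age of Sheltered Nodes

We next determine how far a sheltered node can exceed the exposed nodes, for arbitrary jammer positions.

### A. Upper Bound

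The recursion (1) is unaffected by the jammers until the set $S$ contains an exposed node. From then on, the age of $S$ is at most the age of that node.

**Theorem 4.** *For every island $I$ and every $x\in I$,*
$$\Delta_x\le\Delta_x^0+\max_{u\in\partial I}\Delta_u.\tag{15}$$
*If $G$ is vertex-transitive, then $\max_{x\in I}\Delta_x\le2\max_{u\in\partial I}\Delta_u$.*

**Proof:** Let $\Delta_\partial=\max_{u\in\partial I}\Delta_u$. We show that $\Delta_S-\Delta_S^0\le\Delta_\partial$ for all nonempty $S\subseteq I$, by downward induction on $|S|$.

If $S$ contains an exposed node $u$, as $S=I$ does, then $\Delta_S\le\Delta_u\le\Delta_\partial$. Otherwise, all links leaving $S$ are working and stay in $I$, so (1) has the same coefficients with and without jammers. Subtracting the two equations gives
$$\Delta_S-\Delta^0_S=\frac{\sum_{y\notin S}e_y(S)\,\big(\Delta_{S\cup\{y\}}-\Delta^0_{S\cup\{y\}}\big)}{\mu|S|+\sum_{y\notin S}e_y(S)}\le\Delta_\partial.$$
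Taking $S=\{x\}$ proves (15). By (2), cutting links cannot reduce any age. If $G$ is vertex-transitive, we thus have $\Delta_x^0=\Delta_u^0\le\Delta_u\le\Delta_\partial$ for $u\in\partial I$. $\blacksquare$

### B. Lower Bound

To approach the factor $2$, the jammers must double the age of one node while barely affecting the nodes they touch. We achieve this by placing several thin layers between a ball and the bulk of the network. A path from the center must first leave the ball, and then cross the layers. A path from an exposed node can cross the layers and spread out at the same time. The degrees of these networks grow with $n$.

**Theorem 5.** *For every $\epsilon>0$, there are a connected vertex-transitive network, a placement of jammers, and a node $o$, such that $\Delta_o\ge(2-\epsilon)\Delta_u$ for every exposed node $u$.*

**Proof:** Fix an integer $r\ge1$, let $N\to\infty$, and set
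$$k=N^r,\qquad q=\left\lceil\exp\big(2^NN^{-r-1/2}\big)\right\rceil,\qquad\eta=\frac{\log q}q.$$

*The network.* For each $(\alpha,i)\in\{0,1\}^N\times\{1,\dots,k\}$, take a fully connected *cluster* of $q$ nodes labeled $1,\dots,q$. Two distinct clusters are adjacent if their words $\alpha$ differ in at most one coordinate. Adjacent clusters are joined by the perfect matching of equal labels.

This network is connected and vertex-transitive. It has $n=2^Nkq$ and $d=q-1+h$, where $h=(N+1)k-1=o(\log q)$. Hence,
$$\mu q\eta=(1+o(1))\,N^{-2r-1/2}.\tag{16}$$
Let $|\alpha|$ be the number of ones in $\alpha$. Give cluster $(\alpha,i)$ the *level* $0$ if $|\alpha|\le r$, and the level $\min(i,r+1)$ otherwise. The jammers cut all links between clusters whose levels differ by at least two. Let $o$ be any node with $|\alpha|=0$.

*Age of $o$.* A path from $o$ needs $r+1$ matching links to reach level $1$, and $r$ more to reach level $r+1$. Thus, the clusters that it can reach with at most $2r$ matching links have level at most $r$ and $|\alpha|\le2r$. Their number is $O(kN^r+rN^{2r})=O(N^{2r})$. By (16), the probability that one of their nodes has $\xi_z\le2r\eta$ is $O(N^{-1/2})$.

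A path to any other node has an initial part with exactly $\ell=2r+1$ matching links. At most $\binom{j+\ell}{\ell}q^jh^\ell$ paths from $o$ have $\ell$ matching links and $j$ other links. By (4), the probability that some such path has weight at most $t=2r\eta$ is at most
$$\sum_{j\ge0}\binom{j+\ell}\ell q^jh^\ell\frac{t^{j+\ell}}{(j+\ell)!}=e^{qt}\,\frac{(ht)^\ell}{\ell!}\le\frac{(2rh\log q)^{2r+1}}q\to0.$$
Therefore,
$$\mathbb E[T_o]\ge(2r-o(1))\,\eta.\tag{17}$$

*Age of an exposed node.* Let $u$ be exposed, in a cluster $(\alpha,i)$ of level $\ell_0$. Then $|\alpha|\ge r$, since otherwise this cluster and all adjacent ones have level $0$.

The word $\alpha$ is constant on some set of at least $N/2$ coordinates. Flip any $r+1$ of these, one at a time. For large $N$, the word has more than $r$ ones after each flip. At the $j$th flip, for $j\le r$, move to the cluster with second index $\min(\ell_0+j,r+1)$. At the last flip, choose any second index that is at least $r+1$. Consecutive levels differ by at most one, so all matchings along this route are working.

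In this way, we can reach $\Omega(kN^{r+1})=\Omega(N^{2r+1})$ final clusters. By (16), the set $U$ of their nodes satisfies $\frac1{\mu|U|}=O(\eta N^{-1/2})$.

We bound the passage time along a route by the usual exploration of a complete graph [18]. When $j$ nodes of a cluster have been reached, the next one is reached after mean time $\frac1{j(q-j)}$. Explore until at least half of the cluster is reached, and then take the lightest matching link from these nodes to the next cluster. This takes mean time at most
$$\sum_{1\le j<q/2}\frac1{j(q-j)}+\frac2q\le\frac{\log q+3}q.$$
The clusters of a route are distinct, so each stage uses new weights. In the last cluster, the nodes are reached in uniformly random order. A specified node is therefore reached in mean time at most
$$\sum_{j=1}^{q-1}\frac1{j(q-j)}\cdot\frac{q-j}{q-1}=(1+o(1))\,\eta.$$
Hence, (3) gives $\mathbb E[T_u]\le(r+2+o(1))\eta$, uniformly over the exposed nodes. With (17),
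$$\frac{\Delta_o}{\Delta_u}\ge\frac{2r}{r+2}-o(1).$$
Choosing first $r$ and then $N$ large completes the proof. $\blacksquare$

Theorems 4 and 5 settle the constant for vertex-transitive networks as a class. For planar grids alone, Theorems 3 and 4 place it in $(1,2]$, and we have not determined its value.

## VII. Numerical Results

We illustrate Theorem 1 by evaluating (1) on two small islands, with $\lambda_s=\lambda$. A ring with $n=5$ and one jammer has the ages $2.791$, $2.339$, $2.256$, $2.339$, $2.791$, which form a strictly convex sequence. In a $3$-regular network with $n=8$, consider an island in which a sheltered node is joined to two leaves and to a path of two nodes. The sheltered node has age $3.231$, and its neighbors have ages $4.143$, $4.143$ and $3.556$. The largest age, $4.317$, occurs at the exposed end of the path.
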